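\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Mirr}{\M^{\textnormal{irr}}}
\newcommand{\Merg}{\M^{\textnormal{erg}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blank}{\mathord{?}}

\title{On the transformations of Markov chains that can be simulated from a single trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\varphi$ map an arbitrary family of irreducible Markov chains to ergodic ones. We ask when one sliding-window (finitary) rule turns a trajectory of the unknown chain $M$ into an exact trajectory of $\varphi(M)$. A randomized rule exists if and only if $\varphi$ does not increase the relative entropy rate between any two members of the family. A deterministic rule exists if and only if, in addition, $\varphi$ does not increase the entropy rate. No smoothness, compactness or strict inequality is assumed. We also prove that entropies and pairwise relative entropies form a complete invariant for simultaneous finitary isomorphism of finite families of ergodic chains. The case of a single chain is the theorem of Keane and Smorodinsky.
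\end{abstract}

\section{Introduction}

One way to solve an inference problem for a Markov chain is to rewrite the observed trajectory so that it becomes the trajectory of a more convenient chain. \citet{FW} insert random repetitions into a trajectory of an irreducible chain $M$ and obtain one of the ergodic chain $\alpha I+(1-\alpha)M$. They ask which other transformations $\varphi$ can play this role, and give a condition under which an estimate for $\varphi(M)$ can be pulled back to $M$. That condition presupposes that a trajectory of $\varphi(M)$ can be produced without knowing $M$. The present work determines when this is so, in the model of finitary coding.

Let us describe the model informally. If every output step may consume an unlimited number of input steps, the problem is that of a Bernoulli factory \citep{KO}. We require instead one output step per input step, produced in place. A \emph{simulator} is given a stationary trajectory $(X_t)_{t\in\Z}$ of an unknown member $M$ of a family $\M$, together with independent random variables attached to the times $t$. To compute $Y_t$ it inspects a growing window around $t$, and it must stop almost surely. The rule depends on neither $t$ nor $M$, and $(Y_t)_{t\in\Z}$ must be exactly a stationary trajectory of $\varphi(M)$. The stopping requirement matters, since from the whole trajectory one could simply read off $M$.

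Two quantities limit what a simulator can do. With $Q_M(i,j)=\pi_M(i)M(i,j)$ the edge measure of $M$, they are the entropy rate and the relative entropy rate,
$$h(M)=\sum_e Q_M(e)\ln\frac1{M(e)},\qquad D(M\|M')=\sum_e Q_M(e)\ln\frac{M(e)}{M'(e)}\in[0,\infty].$$
The latter is Stein's error exponent for testing $M$ against $M'$, which processing the data should not improve. This suggests three questions:
\begin{enumerate}
\item[(a)] Is an increase in relative entropy the only obstruction to simulation?
\item[(b)] The lazy version is simulated by tossing coins. When can one do without them?
\item[(c)] When can the original trajectory be recovered from the simulated one?
\end{enumerate}

Write $\Mirr_d$ and $\Merg_d$ for the irreducible and the ergodic transition matrices on $[d]=\{1,\ldots,d\}$, and let $d,d'\ge2$. Our first main result answers (a). It is a converse to the data processing inequality.

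\begin{theorem}\label{thm1}
Let $\M\subseteq\Mirr_d$ be any set and $\varphi\colon\M\to\Merg_{d'}$ any map. Then $\varphi$ has a simulator if and only if
\begin{equation}\label{DP}
D(\varphi(M)\|\varphi(M'))\le D(M\|M'),\qquad\forall M,M'\in\M.
\end{equation}
\end{theorem}

In particular, $\varphi$ can be simulated on $\M$ as soon as it can be simulated on every two-element subset of $\M$. The family may be all of $\Mirr_d$, periodic chains included. Ergodicity of the targets cannot be dropped, because a periodic chain is not a factor of an iid process.

The second main result answers (b).

\begin{theorem}\label{thm2}
In the same setting, $\varphi$ has a deterministic simulator if and only if \eqref{DP} holds and
\begin{equation}\label{EN}
h(\varphi(M))\le h(M),\qquad\forall M\in\M.
\end{equation}
\end{theorem}

For instance, one deterministic rule converts iid rolls of any unknown die with positive probabilities into iid rolls of the die whose probabilities are sorted in decreasing order (Example \ref{ex-sort}). It stops even when two faces are equally likely, although no finite sample then reveals their order.

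For (c), call $\varphi$ \emph{lossless} if it is injective and there are deterministic simulators $\Phi$ of $\varphi$ and $\Phi'$ of $\varphi^{-1}$ such that $\Phi'(\Phi(X))=X$ almost surely under every $M\in\M$. In other words, the same map is a finitary isomorphism between $M$ and $\varphi(M)$ for all $M$ at once.

\begin{theorem}\label{thm3}
Let $\M\subseteq\Merg_d$ and $\varphi\colon\M\to\Merg_{d'}$. Assume that the positive entries of the matrices in $\M$ and $\varphi(\M)$ are bounded away from zero, as is the case if $\M$ is finite. Then $\varphi$ is lossless if and only if equality holds throughout \eqref{DP} and \eqref{EN}.
\end{theorem}

After a review of the literature, Section \ref{sec-pre} collects the tools and Section \ref{sec-main} proves the three theorems. They are existence results and give no bound on the size of the window. Section \ref{sec-cost} shows that an infinite mean window is sometimes unavoidable. Routine estimates are deferred to the Appendix.

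\subsection{Related literature}

When $\M$ has one element, \eqref{DP} is vacuous and our questions are classical. \citet{KS77} constructed finitary codes between iid processes of unequal entropies, and \citet{ADR} treated Markov chains. Finitary isomorphism at equal entropy is due to \citet{KS79a,KS79b}. \citet{HHPR} constructed a single code from all iid sources on a given alphabet to a fixed target, provided the source entropy exceeds that of the target by a fixed margin. They also treat Markov chains, and their windows have exponential tails. This corresponds to a constant $\varphi$, for which \eqref{DP} is again vacuous. The new feature here is that the target depends on the unknown source.

In statistics, \citet{Bl} characterized when one experiment can be simulated from another. For two hypotheses and a large fixed number of iid samples, the order is generically described by the R\'enyi divergences \citep{MPST}. The closest result to Theorem \ref{thm1} that we know is that of \citet{LL}. For finitely many hypotheses, they reproduce an experiment exactly from a random number of independent observations of another, at rates given by ratios of Kullback--Leibler divergences. Our setting has dependent data, arbitrary families and a shift-invariant rule, which in Theorems \ref{thm2} and \ref{thm3} is also deterministic or invertible. For coins with a continuum of biases, \citet{NP} relate the running time of a Bernoulli factory to the smoothness of the simulated function. Explicit simulable transformations of Markov chains are studied by \citet{WW}.

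We borrow from Keane and Smorodinsky the use of runs as markers, of nested relations that support couplings, and of their marriage lemma. The product argument of Lemma \ref{lem-concat} is the usual tensorization of hypercontractivity (cf.\ \citet{AG}). The main new step is Lemma \ref{lem-refine}, in which the slack in such an inequality absorbs the errors of a statistical test, under all members of the family at once.

\section{Preliminaries}\label{sec-pre}

\subsection{Markov chains and simulators}

We call the elements of $\Z$ \emph{sites}. The \emph{support} of $M$ is the digraph of its positive entries, and $|M-M'|$ is the largest absolute entry of $M-M'$. Under $\PP_M$, the process $X$ is the stationary $M$-chain and $U=(U_{t,i})_{t\in\Z,i\ge0}$ is an independent array of iid uniform variables on $[0,1]$.

\begin{definition}
A map of $(X,U)$ that commutes with the shift in $t$ is \emph{local} if each coordinate of its output is computed by a measurable rule that inspects the variables $X_t,U_{t,i}$ with $|t|,i\le w$ for $w=0,1,2,\ldots$, and stops $\PP_M$-almost surely for every $M\in\M$. A \emph{simulator} of $\varphi$ is a local map whose output $Y$ is, under every $\PP_M$, the stationary $\varphi(M)$-chain. It is \emph{deterministic} if it ignores $U$. We write $W_t$ for the radius at which the rule for $Y_t$, centered at $t$, stops.
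\end{definition}

When \eqref{DP} holds we enlarge $\M$ as follows. For each integer $r\ge1$, take the closure of the set of pairs $(M,\varphi(M))$ all of whose positive entries are at least $1/r$, and let $\K_r$ be its projection on the first coordinate. Along a convergent sequence of such pairs the supports are eventually constant. Hence irreducibility, ergodicity and the values of $h$ and $D$ pass to the limit. By \eqref{DP} with $M=M'$, the union of the closures is still the graph of a map. We may therefore assume that $\M$ is the increasing union of the compact sets $\K_r$, and in Theorem \ref{thm3} that it equals one of them.

The following estimates are proved in the Appendix.

\begin{lemma}\label{lem-unif}
Assume \eqref{DP} and let $\K=\K_r$. There is $C\ge1$ such that the following hold uniformly in $G\in\K$ and $M\in\M$, where $N=\varphi(G)$, $N'=\varphi(M)$ and $D=D(G\|M)$.
\begin{enumerate}
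\item[(a)] The positive entries of $\pi_G,\pi_N,Q_G,Q_N$ are at least $1/C$. Both $|G-M|^2$ and $|N-N'|^2$ are at most $CD$, and $D\to0$ as $|G-M|\to0$.
\item[(b)] If $D<\infty$, then $|\ln(G/M)|\le C(1+D)$ on the support of $G$ and $|\ln(N/N')|\le C(1+D)$ on the support of $N$. For $m\ge d'^2$, all entries of $N'^m$ are at least $e^{-C(1+D)}$.
\item[(c)] For every $\delta>0$ and all large $m$, $\pi_N\le(1+\delta)N^m(j,\cdot)$ and $G^m(i,\cdot)\le(1+\delta)\pi_G(\cdot\mid\Omega)$ for all states $i,j$. Here $\Omega$ is the cyclic class of $G$ reached from $i$ in $m$ steps.
\item[(d)] Let $f$ be a bounded function of finitely many coordinates of $(X,U)$, let $f_t$ be its shift by $t$, and let $\eps>0$. There are $C_1,c>0$ such that for every interval $I$ of at most $n$ sites,
$$\PP_G\Big(\Big|\sum_{t\in I}(f_t-\E_Gf)\Big|>\eps n\Big)\le C_1e^{-cn}.$$
The same holds for the stationary $N$-chain, and then $I$ may be any subset of such an interval.
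\end{enumerate}
\end{lemma}

\subsection{Safe random sets}

Let $\nu$ be a distribution on a finite set $B$ and let $q\ge1$. A random set $P\subseteq B$ is \emph{$q$-safe for $\nu$} if
\begin{equation}\label{safe}
\E\max_{b\in P}f(b)\ge\|f\|_{L^q(\nu)},\qquad\forall f\colon B\to[0,\infty),
\end{equation}
where $\max\emptyset=0$. The condition becomes stronger as $q$ grows. By the measure form of Hall's marriage theorem \citep{St,Ar}, the following are equivalent:
\begin{enumerate}
\item[(1)] $P$ is $1$-safe for $\nu$.
\item[(2)] $\PP(P\subseteq T)\le\nu(T)$ for every $T\subseteq B$.
\item[(3)] There is a Markov kernel that draws from $P$ an element $b\in P$ whose unconditional law is $\nu$.
\end{enumerate}
The theorem gives (2)$\Rightarrow$(3), and the other two implications are immediate. An exponent $q>1$ provides slack that does not depend on the size of $B$:

\begin{lemma}\label{lem-absorb}
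Let $q>1$ and $\eta\in(0,1/2)$. Put $\kappa=1-1/q$ and $\delta=\kappa\eta^{1+1/\kappa}$. Suppose that $P$ is $q$-safe for $\nu$ and that a random set $P'$ satisfies
$$\PP(P'\subseteq T)\le(1+\delta)\nu(T),\qquad\forall T\subseteq B.$$
By an independent coin toss choose $P$ with probability $2\eta$, and $P'$ otherwise. The chosen set is $q'$-safe for $\nu$, where $q'=1/(1-\eta\kappa)>1$.
\end{lemma}

\begin{proof}
Let $P''$ equal $P$ with probability $\theta=\eta/(1-\eta)\ge\eta$, and $P'$ otherwise. We first show that $P''$ is $1$-safe. Let $t=\nu(T)$ and $s=1-t$. By \eqref{safe}, $\PP(P\subseteq T)\le1-s^{1-\kappa}$. If $s^\kappa\le\theta$, then $\PP(P''\subseteq T)\le1-\theta s^{1-\kappa}\le t$. Otherwise $s^{1-\kappa}-s\ge\kappa s\ln(1/s)\ge\kappa\theta^{1/\kappa}t$, and
$$\PP(P''\subseteq T)\le\theta(t-\kappa\theta^{1/\kappa}t)+(1-\theta)(1+\delta)t\le t.$$
The chosen set is $P$ with probability $\eta$ and $P''$ otherwise. The expected maximum of $f$ over it is thus at least $\eta\|f\|_q+(1-\eta)\|f\|_1\ge\|f\|_q^\eta\|f\|_1^{1-\eta}\ge\|f\|_{q'}$, by H\"older's inequality.
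\end{proof}

\section{Main results}\label{sec-main}

The construction can be pictured as follows. Time is cut into intervals, and on each of them the simulator keeps a set of outputs that it still regards as possible. This set does not depend on $M$. It is safe if for each $M$ one could select from it an output with the right law, in a way that may depend on $M$. On longer intervals the simulator estimates $M$ more accurately and shrinks the set, while keeping it safe. In the limit the set is a single point, so that no selection is left to make.

\subsection{Randomized simulation}

Read a fair bit from each $U_{t,0}$. For $\ell\ge1$, cut $\Z$ just before every maximal run of at least $\ell$ ones, and call the pieces \emph{$\ell$-intervals}. The initial run of such an interval is its \emph{head}, the rest is its \emph{body}, and its word of bits is its \emph{shape}. For $\ell'\ge\ell$, an $\ell'$-interval is a union of $\ell$-intervals. As $\ell\to\infty$, the $\ell$-interval containing $0$ increases almost surely to $\Z$.

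\begin{definition}
An \emph{$\ell$-scheme} specifies the following for each shape of an $\ell$-interval, say of length $n$. First, two finite probability spaces with positive weights, of \emph{input seeds} $u$ and \emph{output seeds} $v$. Second, a relation between \emph{inputs} $(x,u)$ with $x\in[d]^n$ and \emph{outputs} $(y,v)$ with $y\in[d']^n$, which ignores the letters of $x$ and $y$ on the head.

Let $\PP_{M,i}$ be the law of the input when $x$ consists of $n$ steps of $M$ from the state $i$ and $u$ is independent of $x$. Let $\nu_{N,j}$ be the analogous law on outputs and $\nu_N=\sum_j\pi_N(j)\nu_{N,j}$. Write $P$ for the set of outputs related to the input. The scheme is \emph{$q$-safe for $M$} if, for every shape and all $i,j$, the set $P$ under $\PP_{M,i}$ is $q$-safe for $\nu_{\varphi(M),j}$.
\end{definition}

Output seeds are needed only for Theorem \ref{thm3}. By condition (2), $1$-safety persists when $i$ and $j$ are averaged with respect to arbitrary distributions.

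For $\ell'\ge\ell$, an $\ell$-scheme induces an $\ell'$-scheme, its \emph{concatenation}. The seeds are the tuples of independent seeds of the constituent $\ell$-intervals, and the relation is required to hold on each of these.

\begin{lemma}\label{lem-concat}
If a scheme is $q$-safe for $M$, then so is its concatenation.
\end{lemma}

\begin{proof}
By induction it suffices to join two consecutive intervals, with sets $P_1,P_2$. Let $N=\varphi(M)$, and let $g(b_1)$ be the norm of $f(b_1,\cdot)$ in $L^q(\nu_{N,j'})$, where $j'$ is the last letter of $b_1$. Condition on the first input $a_1$. By the Markov property,
$$\E\Big[\max_{P_1\times P_2}f\;\Big|\;a_1\Big]\ge\max_{b_1\in P_1}\E\Big[\max_{b_2\in P_2}f(b_1,b_2)\;\Big|\;a_1\Big]\ge\max_{P_1}g.$$
The expectation of the right side is at least $\|g\|_q=\|f\|_q$.
\end{proof}

A \emph{refinement} of an $\ell$-scheme is an $\ell'$-scheme obtained from the concatenation by adding an independent component to the input seed and replacing $P$ by a subset, for finitely many shapes only. It \emph{settles} a site $t$ if its set on the $\ell'$-interval containing $t$ is nonempty, and all members of that set have the same letter at $t$ and the same seed on the $\ell$-interval containing $t$.

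\begin{lemma}\label{lem-refine}
Assume \eqref{DP}. Let $\K=\K_r$, $\eta\in(0,1/2)$ and $q>1$, and let an $\ell$-scheme be $q$-safe for every $M\in\M$. Then it has a refinement, with $\ell'>\ell$, such that:
\begin{enumerate}
\item[(a)] For some $q'>1$, the refinement is $q'$-safe for every $M\in\M$.
\item[(b)] For every $M\in\K$, it settles site $0$ with $\PP_M$-probability at least $1-8\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma \ref{lem-absorb} and $C$ from Lemma \ref{lem-unif}. Throughout, $P$ denotes the set given by concatenating the old scheme. It is $q$-safe for all $M\in\M$.

\medskip\noindent\emph{Step 1: shrinking $P$ when $M$ is approximately known.}
Choose $\ell_1\ge\ell$ such that Lemma \ref{lem-unif}(c) holds with $\delta/4$ for all $m\ge\ell_1$, and such that $0$ lies in the head of its $\ell_1$-interval with probability at most $\eta$. Choose $L$ such that this interval is longer than $L$ with probability at most $\eta$.

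Fix a reference chain $R\in\K$, put $N=\varphi(R)$, and consider an $\ell_1$-interval of length at most $L$. For each cyclic class $\Omega$ of $R$, condition the stationary $R$-chain to begin the body in $\Omega$. This law is a mixture of the laws $\PP_{R,i}$. Under it, some kernel therefore draws an element $b\in P$ with law $\nu_N$. Define $P^+\subseteq P$ as follows. If the body of $x$ is a path in the support of $R$, draw $b$ with the kernel for the class of its first letter, and let $P^+$ consist of all outputs that differ from $b$ only on the head. Note that $\nu_N(b)>0$. Otherwise let $P^+=P$.

We claim that there is $\rho\in(0,1/r)$, independent of $R$, such that
\begin{equation}\label{near}
\PP_{M,i}(P^+\subseteq T)\le(1+\delta)\nu_{\varphi(M),j}(T)
\end{equation}
for all $T,i,j$ and all $M\in\M$ with $|M-R|\le\rho$. Let $T^\circ$ be the set of outputs all of whose modifications on the head lie in $T$. If $\nu_N(T^\circ)=0$, a drawn $b$ is never in $T^\circ$. Then $P^+\subseteq T$ implies $P\subseteq T$, and \eqref{near} follows from the safety of $P$. If $\nu_N(T^\circ)>0$, the two bounds of Lemma \ref{lem-unif}(c) give
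$$\PP_{R,i}(P^+\subseteq T)\le(1+\delta/4)\nu_N(T^\circ)\le(1+\delta/4)^2\nu_{N,j}(T).$$
Here $\nu_{N,j}(T)$ is positive, hence bounded below uniformly over $R\in\K$ and the finitely many shapes in question. By Lemma \ref{lem-unif}(a), replacing $(R,N)$ with $(M,\varphi(M))$ changes the two outer probabilities by amounts that tend to $0$ uniformly with $\rho$. Since $(1+\delta/4)^2<1+\delta$, the claim follows.

Let $P^R$ equal $P$ with probability $2\eta$ and $P^+$ otherwise, using the same coin for all $R$. On $\ell_1$-intervals longer than $L$ put $P^R=P$, and extend $P^R$ to unions of $\ell_1$-intervals by concatenation. Lemmas \ref{lem-absorb} and \ref{lem-concat} show that
\begin{equation}\label{PR}
P^R\subseteq P,\quad\text{and $P^R$ is $1$-safe for every $M\in\M$ with $|M-R|\le\rho$.}
\end{equation}
The set $P^R$ puts no constraint on the output letters in runs of at least $\ell_1$ ones.

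\medskip\noindent\emph{Step 2: rounding an estimate to a reference chain.}
Put $J=\lceil d^2/\eta\rceil$ and $\rho'=\rho/(10J)$. For $s\in[J]$, cut the space of $d\times d$ matrices into cells by placing the grid $(\Z+s/J)\rho/2$ in every coordinate. Fix a reference chain in $\K$ in each cell that meets $\K$. Call $G\in\K$ \emph{interior} if all its entries are at distance more than $2\rho'$ from the grid. Each entry violates this for at most one $s$. So for uniformly random $s$, a given $G$ is interior with probability at least $1-\eta$. Moreover, for fixed $s$ and $M$, all interior chains within distance $\rho'$ of $M$ lie in one cell, whose reference chain is within distance $\rho$ of $M$.

Call $G\in\K$ \emph{far from $M$} if $|G-M|>\rho'$. In that case $D=D(G\|M)$ satisfies
$$D\ge D_0:=\rho'^2/C,\qquad C(1+D)\le KD,\qquad\text{where }K:=C(1+1/D_0).$$

\medskip\noindent\emph{Step 3: the new scheme.}
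Choose an integer $g\ge\max\{\ell_1,d'^2,K+2\}$ and put $\beta=2^{-g-2}$ and $\xi=\beta/K$. Consider an $\ell'$-interval of length $n$, where $\ell'>g$ will be chosen last. Its \emph{gaps} are the first $g$ sites of each maximal run of at least $g$ ones. Let $m$ be the number of gaps. The interval begins with a gap, and each gap is followed by a site of the interval outside the gaps. Exactly $n'=n-m(g+1)$ transitions of the interval thus have both ends outside the gaps.

An output is \emph{typical for $G\in\K$} if its vector of counts of these $n'$ transitions is within $\xi n$ of $n'Q_{\varphi(G)}$ in the $1$-norm. By Lemma \ref{lem-unif}(d) there are $C_1,c>0$, independent of $G$ and of the shape, such that
\begin{equation}\label{atyp}
\nu_{\varphi(G)}(\text{not typical for }G)\le C_1e^{-cn}.
\end{equation}
Put $\xi'=\min\{\xi,1/C,c/(2C)\}$. An input is \emph{typical for $G$} if its body uses exactly the edges in the support of $G$ and has transition counts within $\xi'n$ of $nQ_G$ in the $1$-norm. Such a body $z$ has probability zero under $M$ if $D=D(G\|M)=\infty$. Otherwise Lemma \ref{lem-unif}(a,b) gives
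\begin{equation}\label{LR}
\PP_{M,i}(\text{body}=z)\le C\exp\big(-nD+\xi'nC(1+D)\big)\,\PP_G(\text{body}=z).
\end{equation}
Choose a finite ordered set $\Gamma\subseteq\K$ such that each $M\in\K$ has some $G\in\Gamma$ with the same support and $\|Q_M-Q_G\|_1\le\xi'/2$. Choose $n_0$ with $C|\Gamma|e^{-\beta n_0D_0}\le\delta$.

We modify only the shapes with $m\ge\beta n$ and $n_0\le n\le L'$, where $L'$ will be chosen after $\ell'$. For such a shape, draw $s\in[J]$ uniformly, generate $P^R$ for all reference chains, and run three tests:
\begin{enumerate}
\item[(i)] The input is typical for some $G\in\Gamma$. Take the first such $G$.
\item[(ii)] This $G$ is interior. Let $R$ be the reference chain of its cell.
\item[(iii)] By \eqref{PR}, there is a kernel that draws $b\in P^R$ with law $\nu_{\varphi(G)}$ when the input comes from the stationary $G$-chain. Apply this kernel to $P^R$. The result $b$ must be typical for $G$.
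\end{enumerate}
If all three are passed, we \emph{accept} $G$ and put $P^*=P^R$. Otherwise $P^*=P$. The new set is $P$ with probability $2\eta$ and $P^*$ otherwise. All these random choices can be encoded in a finite seed, and the head is ignored. We have therefore defined a refinement.

\medskip\noindent\emph{Step 4: proof of (a).}
Fix a modified shape, $M\in\M$, and $i,j,s,T$. Let $G\in\Gamma$ be interior and far from $M$, with reference chain $R$. If $D=D(G\|M)=\infty$, then $G$ is never accepted under $M$, so assume $D<\infty$. Put $N=\varphi(G)$ and $N'=\varphi(M)$.

Consider the letters outside the gaps of an output that is typical for $G$ and has positive $\nu_N$-probability. Their $\nu_N$-probability is at most the product of $N$ over the $n'$ transitions. Their $\nu_{N',j}$-probability is the corresponding product of $N'$, times $m$ entries of $N'^{g+1}$. By \eqref{DP} and Lemma \ref{lem-unif}(b), the ratio of the first probability to the second is at most
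$$\exp\big(n'D(N\|N')+\xi nKD+mKD\big)\le\exp\big((n'+\beta n+mK)D\big).$$
Now let $T^\circ$ be the set of outputs that are typical for $G$ and all of whose modifications on the gaps lie in $T$. Membership in $T^\circ$ does not depend on the letters in the gaps, and the seed has the same law under both measures. Thus $\nu_N(T^\circ)\le e^{(n'+\beta n+mK)D}\nu_{N',j}(T)$.

If $G$ is accepted and $P^R\subseteq T$, then $b\in T^\circ$, because $P^R$ leaves the gaps unconstrained. Changing measure by \eqref{LR} and using $m(g+1-K)\ge3\beta n$, we obtain
\begin{align}
\PP_{M,i}(G\text{ is accepted},\ P^R\subseteq T)&\le Ce^{-(n-\beta n)D}\,\nu_N(T^\circ)\nonumber\\
&\le Ce^{-(m(g+1-K)-2\beta n)D}\,\nu_{N',j}(T)\le Ce^{-\beta nD_0}\,\nu_{N',j}(T).\label{far}
\end{align}

By Step 2, the interior members of $\Gamma$ that are not far from $M$ share one reference chain $R_0$. Put $P^0=P^{R_0}$, or $P^0=P$ if there are no such members. Then $P^0$ is $1$-safe for $M$, and $P^0\subseteq P^*$ unless a far $G$ is accepted. Summing \eqref{far} over the far $G$ gives
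$$\PP_{M,i}(P^*\subseteq T)\le\PP_{M,i}(P^0\subseteq T)+\delta\,\nu_{\varphi(M),j}(T)\le(1+\delta)\nu_{\varphi(M),j}(T).$$
Average over $s$ and apply Lemma \ref{lem-absorb}. The unmodified shapes remain $q$-safe, so (a) holds.

\medskip\noindent\emph{Step 5: proof of (b).}
Let $\ell'\to\infty$ and consider the $\ell'$-interval containing $0$. Almost surely $n\to\infty$, $m/n\to2\beta$, and the head has length $o(n)$. Since $X$ is independent of the shape, Lemma \ref{lem-unif}(d) and the choice of $\Gamma$ show that test (i) is passed with probability tending to $1$, uniformly in $M\in\K$. The exponent in \eqref{LR} is at most $C\xi'n\le cn/2$. By \eqref{atyp}, given the shape, the probability of reaching and failing test (iii) is at most $CC_1|\Gamma|e^{-cn/2}$.

We can thus choose $\ell'$ and then $L'$ so that an unmodified shape or a failure in (i) or (iii) has total probability at most $\eta$. Test (ii) and the final coin add $3\eta$. Outside these events the new set is $P^R$. The body of the input is then a path in the support of $R$, because $|G-R|<1/r$ forces $G$ and $R$ to have the same support. So $P^R$ settles $0$ unless $0$ is in the head of its $\ell_1$-interval, that interval is longer than $L$, or its coin chose $P$. These events add $4\eta$.
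\end{proof}

\paragraph{Proof of Theorem \ref{thm1}}
\emph{Sufficiency.} Begin with the $1$-scheme that has trivial seeds and relates every input to every output. It is $2$-safe. For $r=1,2,\ldots$ apply Lemma \ref{lem-refine} with $\K_r$ and $\eta=1/(r+2)$. Read the seed added at stage $r$ from $U_{t,r}$, where $t$ is the first site of the interval. The sets are almost surely nonempty by safety, and they are nested. Under every $M\in\M$, each site $t$ is therefore almost surely settled at some stage, and its letter $Y_t$ never changes afterwards. This defines a local map.

Condition on the bits that define the intervals. Fix a finite set of sites and a word $y$ on it. For large $r$ these sites lie in one interval of stage $r$. Let $T$ be the set of outputs on that interval that agree with $y$. By $1$-safety, the probability that the set of stage $r$ is contained in $T$ is at most the probability of $y$ under the stationary $\varphi(M)$-chain. Letting $r\to\infty$ gives the same bound for the probability that $Y$ agrees with $y$. Both sides sum to $1$ over $y$, so they are equal.

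\medskip\noindent\emph{Necessity.} Let $N=\varphi(M)$ and $N'=\varphi(M')$, and assume $D=D(M\|M')<\infty$. Each edge in the support of $N$ is output from some finite window with positive probability under $M$, and hence under $M'$. So the support of $N$ is contained in that of $N'$.

Fix $\eps>0$ and $w$ with $\PP_M(W_0>w)<\eps$. Put $Z_t=Y_t$ if $W_t\le w$, and let $Z_t$ be the blank symbol $\blank$ otherwise. Let $E_n$ be the event that:
\begin{itemize}
\item the likelihood ratio of $M$ to $M'$ on $X_{1-w},\ldots,X_{n+w}$ is at most $e^{n(D+\eps)}$;
\item $Z_1\cdots Z_n$ has at most $\eps n$ blanks, and the count of each transition $e\in[d']^2$ in it is within $3\eps n$ of $nQ_N(e)$.
\end{itemize}
By the ergodic theorem $\PP_M(E_n)\to1$. As $E_n$ depends only on the sites $1-w,\ldots,n+w$, we have $\PP_{M'}(E_n)\ge\frac12e^{-n(D+\eps)}$ for large $n$.

On $E_n$, each transition count of $Y_1\cdots Y_n$ is within $5\eps n$ of $nQ_N(e)$. Compare $N'$ with $\tilde N=(1-\theta)N+\theta N'$, where $\theta\in(0,1)$. These chains have the same support, and $\sum_eQ_N(e)\ln(\tilde N(e)/N'(e))\ge D(N\|N')+\ln(1-\theta)$. Changing measure from $N'$ to $\tilde N$ gives
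$$\PP_{M'}(E_n)\le\exp\big(-n(D(N\|N')+\ln(1-\theta)-C_\theta\eps)\big),$$
with $C_\theta$ independent of $n$ and $\eps$. Let $n\to\infty$, then $\eps\to0$, then $\theta\to0$. \qed

\begin{example}
\begin{enumerate}
\item[(a)] Let $M^*$ be the time reversal of $M$. It has the same stationary distribution as $M$, and $D(M^*\|M'^*)=D(M\|M')$. By joint convexity of relative entropy, the maps
$$M\mapsto\alpha I+(1-\alpha)M\qquad\text{and}\qquad M\mapsto\alpha I+(1-\alpha)\tfrac12(M+M^*)$$
satisfy \eqref{DP} for $\alpha\in(0,1)$. Both have simulators on the whole of $\Mirr_d$.
\item[(b)] The map $M\mapsto M^2$ has no simulator on $\Merg_2$. For the symmetric chains with flip probabilities $p$ and $2p$, it multiplies $D$ by a factor that tends to $2$ as $p\to0$.
\end{enumerate}
\end{example}

\subsection{Deterministic simulation}

We now remove the randomness from a given simulator by rearranging its input among words that are equally likely under every chain. The argument is arranged to serve for Theorem \ref{thm3} as well.

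For a word $x$ put $H(x)=-\ln\max_M\prod_tM(x_t,x_{t+1})$, where the maximum is over all stochastic matrices. Every Markov chain gives $x$ probability at most $e^{-H(x)}$. At most $e^{H(x)}$ words share the first letter and the transition counts of $x$, as one sees by summing their probabilities under the maximizer. Per transition, $H(x)$ is a continuous function of the transition frequencies, with value $h(M)$ at $Q_M$.

A word over $[d]$ is \emph{plain} if all but at most $d$ of its transitions lie on one simple cycle, and likewise over $[d']$. Subwords of plain words are plain. A \emph{partial code} of radius $w$ is a shift-commuting map $\zeta\colon[d]^\Z\to([d']\cup\{\blank\})^\Z$ such that $\zeta(X)_0$ depends only on $X_{-w},\ldots,X_w$.

\begin{definition}
Let $F$ be a simulator, $\zeta$ a partial code, and $\zeta'$ a partial code in the opposite direction. The triple $(F,\zeta,\zeta')$ is \emph{consistent} if there is a common radius $w\ge1$ such that, almost surely under every $M\in\M$, the output $Y$ of $F$ satisfies at each site $t$:
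\begin{enumerate}
\item[(C1)] $\zeta(X)_t\in\{\blank,Y_t\}$ and $\zeta'(Y)_t\in\{\blank,X_t\}$.
\item[(C2)] If $X$ or $Y$ is plain on $[t-w,t+w]$, then $\zeta(X)_t=\zeta'(Y)_t=\blank$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem-derand}
Assume \eqref{DP} and \eqref{EN}. Let $(F,\zeta,\zeta')$ be consistent, $\K=\K_r$ and $\eta\in(0,1/2)$. There exist a local map $\Psi$ of $(X,U)$ that preserves every $\PP_M$ and has a local inverse, and a partial code $\zeta^+$ obtained from $\zeta$ by filling in blanks, such that $(F\circ\Psi,\zeta^+,\zeta')$ is consistent and
$$\PP_M(\zeta^+(X)_0=\blank)\le3\eta,\qquad\forall M\in\K.$$
\end{lemma}

\begin{proof}
Call a digraph on $[d]$ \emph{branching} if it is strongly connected and is not a cycle. All supports in $\M$ are branching, since $h(M)\ge h(\varphi(M))>0$.

\medskip\noindent\emph{Step 1: swap words and blocks.}
In each branching digraph $E$ choose two simple cycles that leave a common state along different edges. Write them as words $\sigma,\tau$ that start at this state and do not repeat it. The \emph{swap words} of $E$ are
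$$\sigma^{2w}\,(\sigma\tau)\,\sigma^{2w}\qquad\text{and}\qquad\sigma^{2w}\,(\tau\sigma)\,\sigma^{2w}.$$
They are distinct and plain, and have the same end letters and transition counts. The parts in parentheses are their \emph{middles}. A swap word contains a state with two different successors, so a word containing more than $d$ disjoint swap words is not plain.

Choose $\gamma>0$ such that under every $M\in\K$ the swap words of its support have probability at least $3\gamma/\eta$ times their length. Choose $0<\eps\le\min\{\eta,1/(10C)\}$ so small that
\begin{equation}\label{eps}
e^{\eps n}\,d^{(4w+1)\eps n}\sum_{i\le\eps n}\binom ni\le2^{\gamma n/2},\qquad\forall n.
\end{equation}
The functions $M\mapsto\PP_M(W_0>w')$ are continuous and decrease to $0$ as $w'\to\infty$. By Dini's theorem we may fix $w'$ for which this probability is at most $\eps/2$ on $\K$.

Let $k\ge2w$ be large. In every branching digraph choose one path with $k$ letters, and call these paths \emph{markers}. A \emph{block} is a subword of $X$ with exactly two occurrences of markers, one at each end. Its \emph{core} is the part strictly between them. The core of a block is disjoint from all other blocks.

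Split a block $x$ of length $n$ as $x'x''$, where $x''$ has length $\lfloor\eta n\rfloor$. The block is \emph{treated} if the following hold, where $L$ will be chosen after $k$:
\begin{itemize}
\item $k^2\le n\le L$, and the transitions of $x$ form a branching digraph $E$;
\item when $x''$ is cut, from some offset, into consecutive slots of the length of the swap words of $E$, at least $\gamma n$ slots hold one of these words.
\end{itemize}
We always use the least such offset. Two treated blocks are in the same \emph{class} if they have the same length, markers, offset and first letter of $x''$, and the same transition counts in each of $x'$, $x''$ and $x$. The number of classes of length $n$ is $n^{O(1)}$. Here and below the implied constants are independent of $k$ and $L$. Replacing a block by another of its class leaves all marker occurrences in place and preserves probability under every $M$.

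\medskip\noindent\emph{Step 2: labels.}
For a treated block $x$, let $u$ be the tuple of the $U_{t,i}$ with $t$ in the core and $i\le w'$. Define a word $v$ on the block as follows. Put $v_t=Y_t$ if $t$ lies in $x'$, the window $[t-w',t+w']$ lies in the core, and $W_t\le w'$. Put $v_t=\blank$ otherwise. Keep this word if its restriction to $x'$ has
\begin{equation}\label{keep}
\text{at most $\eps n$ blanks, a completion $y$ with $H(y)\le H(x')+\eps n$, and no plain completion.}
\end{equation}
If not, make $v$ entirely blank. Let $z$ record the letters of $x$ at all sites within distance $2w$ of a blank of $v$, except that the middles of the swap words in the slots are replaced by stars. The \emph{label} of $(x,u)$ is $\Lambda(x,u)=(v,z)$.

Let us count the labels that occur in one class. On $x''$, each possible $z$ accounts for at least $2^{\gamma n}$ words with the first letter and transition counts of $x''$, and different $z$ account for different words. This leaves at most $e^{H(x'')}2^{-\gamma n}$ possibilities. On $x'$ there are at most $e^{H(x')}$ possibilities when $v$ is entirely blank. Otherwise the label on $x'$ is specified by a completion $y$, the positions of the blanks, and at most $(4w+1)\eps n+2w$ letters of $x$. There are at most $n^{O(1)}e^{H(x')+\eps n}$ choices of $y$. By \eqref{eps}, the number of labels is at most
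\begin{equation}\label{count}
n^{O(1)}\,e^{H(x')+H(x'')}\,2^{-\gamma n/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the rearrangement.}
For $x$ in a fixed class let $p(x,\lambda)$ be the probability, over $u$, that $\Lambda(x,u)=\lambda$. If the bipartite graph of positive entries of $p$ has a cycle, alternately add and subtract the same amount along it until an entry vanishes. Repeating this yields a matrix $p'\ge0$ with the same row and column sums, whose support is a forest contained in the support of $p$. Call $x$ \emph{split} if its row in $p'$ has more than one positive entry. Counting the edges of the forest shows that there are no more split words than labels. This is the marriage lemma of Keane and Smorodinsky.

Choose a measurable $\Lambda'(x,u)$ with law $p'(x,\cdot)$ for each $x$. For uniform $(x,u)$, the sets $\{\Lambda'=\lambda\}$ and $\{\Lambda=\lambda\}$ have equal measure. The space is standard and nonatomic, so there is a measure-preserving bijection $\psi$, modulo null sets, with $\Lambda\circ\psi=\Lambda'$.

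Let $\Psi$ apply these bijections to all treated blocks. Both $\Psi$ and its inverse are local. The operation on the block starting at a given site preserves every $\PP_M$. These operations commute, and any finite set of coordinates is affected by only finitely many of them. Hence $\Psi$ preserves every $\PP_M$.

Write $(\tilde X,\tilde U)=\Psi(X,U)$ and $\tilde Y=F(\tilde X,\tilde U)$. If $\Lambda'(x,u)=(v,z)$ on a block, then $\tilde Y$ agrees with $v$. If $x$ is not split, this $v$ is determined by $x$. Define $\zeta^+(X)$ by filling the blanks of $\zeta(X)$ with the letters of $v$ on all unsplit treated blocks.

\medskip\noindent\emph{Step 4: consistency.}
We first verify (C1) and (C2) for the pair $(X,\tilde Y)$ and the old codes. At a site $t$ they involve only the window $I=[t-w,t+w]$. They hold for $(X,Y)$, and hence for $(\tilde X,\tilde Y)$. If $X=\tilde X$ on $I$ we are done. Otherwise $I$ meets a core and so lies in a treated block $x$, with $\Lambda'(x,u)=(v,z)$. Almost surely $p(x,(v,z))>0$. There are two cases.
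\begin{itemize}
\item If $v$ has no blank in $I$, then $(X,\tilde Y)$ equals $(x,v)$ on $I$. The pair $(X,Y)$ takes this value on $I$ with positive probability, so both conditions hold.
\item If $v$ has a blank in $I$, then $z$ records all of $I$. Both $X$ and $\tilde X$ are compatible with $z$, so a site of $I$ at which they differ is starred. Thus $I$ lies in a slot that holds a swap word in both sequences, and both are plain on $I$. By (C2) for $(X,Y)$ and for $(\tilde X,\tilde Y)$, we get $\zeta(X)_t=\zeta'(\tilde Y)_t=\blank$.
\end{itemize}
The new letters of $\zeta^+(X)$ agree with $\tilde Y$. On a block containing such a letter, $X$ is not plain once $\gamma k^2>d$, and $\tilde Y$ is not plain by \eqref{keep}. So the new triple is consistent with radius $L+w$.

\medskip\noindent\emph{Step 5: the probability of a blank.}
All estimates here are uniform in $M\in\K$. Among any $d$ consecutive transitions of a path in the support of $M$, one leaves a state with at least two successors. Each marker therefore has probability at most $(1-1/r)^{\lfloor(k-1)/d\rfloor}$. Consider the block whose first marker is the last one to start at or before $0$. Its length $n$ is at least $k^2$ with probability $1-o(1)$ as $k\to\infty$. For fixed $k$, Lemma \ref{lem-unif}(d) provides $L$ such that $n>L$ with probability at most $\eta$.

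By Lemma \ref{lem-unif}(d) and a union bound, for any fixed $\eps'>0$ the following has probability $1-o(1)$. For all $n\ge k^2$ and all subintervals of $[-n,n]$, the transition counts of $X$ and of $Y$, the number of swap words, and the number of sites with $W_t>w'$ are within $\eps'n$ of their means. Take $\eps'$ small and $k$ large. On this event, if $k^2\le n\le L$, the block is treated, by the pigeonhole principle over offsets. Condition \eqref{keep} holds as well:
\begin{itemize}
\item the number of blanks is at most $(\eps/2+\eps')n+2(k+w')\le\eps n$;
\item the restriction of $Y$ is a completion with $H(y)\le H(x')+\eps n$, by \eqref{EN};
\item $Q_{\varphi(M)}$ has mass at least $1/C$ outside each simple cycle, so every completion has at least $n/(2C)-3\eps n>d'$ transitions outside it.
\end{itemize}
By stationarity, given the block, the origin is uniform among its first $n-k$ sites. It follows that $\Lambda$ supplies a letter at $0$ with probability at least $1-2\eta-\eps/2-o(1)$. The same is true of $\Lambda'$, which has the same law given the class and the position of the origin.

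Finally, a block $x$ occurs at a given position with probability at most $e^{-H(x')-H(x'')}$. By \eqref{count}, the origin lies in a split block with probability at most $\sum_{n\ge k^2}n^{O(1)}2^{-\gamma n/2}=o(1)$. Taking $k$ large completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm2}}
Condition \eqref{DP} is necessary by Theorem \ref{thm1}, and \eqref{EN} because a factor map cannot increase entropy.

Conversely, start with a simulator from Theorem \ref{thm1} and two entirely blank partial codes. Apply Lemma \ref{lem-derand} for $r=1,2,\ldots$ with $\K_r$ and $\eta=1/(r+2)$. Each resulting code $\zeta_r$ extends the previous one, and under every $M\in\M$ each site is almost surely filled at some stage. Their limit $\Phi$ is thus a local map that ignores $U$. On any finite set of sites, $\Phi(X)$ coincides with the output of the $r$th simulator with probability tending to $1$. Hence $\Phi(X)$ is the stationary $\varphi(M)$-chain. \qed

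\begin{example}\label{ex-sort}
Identify a distribution $p$ on $[d]$ that has positive entries with the chain whose rows all equal $p$. Let $\varphi(p)=p^\downarrow$ be its decreasing rearrangement. Entropy is unchanged, and the rearrangement inequality gives $\sum_ip^\downarrow(i)\ln p'^\downarrow(i)\ge\sum_ip(i)\ln p'(i)$. So \eqref{DP} holds, and $\varphi$ has a deterministic simulator on the whole open simplex. This map is not differentiable. It satisfies \eqref{EN} with equality everywhere, and \eqref{DP} with equality on an open set of pairs.
\end{example}

\subsection{Lossless simulation}

The definition of a scheme is symmetric in inputs and outputs, so we may refine it from either side. The next lemma provides the slack needed to change sides.

\begin{lemma}\label{lem-reverse}
Let $\mu,\nu$ be distributions on finite sets, all of whose positive weights are at least $c\in(0,1/2)$, and fix a relation between these sets. Suppose that the set related to a sample from $\mu$ is $q$-safe for $\nu$, with $q>1$. Then the set related to a sample from $\nu$ is $q'$-safe for $\mu$, where $q'>1$ depends only on $q$ and $c$.
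\end{lemma}

\begin{proof}
Restrict the relation to the supports $A$ of $\mu$ and $B$ of $\nu$. Let $\kappa>0$ be the smaller of $c$ and $\min_{c\le t\le1-c}(t^{1/q}-t)$. For a nonempty proper subset $S$ of $A$, let $T\subseteq B$ consist of the elements related to nothing in $S$. By $1$-safety, $T\ne B$. If $T\ne\emptyset$, then \eqref{safe} applied to the indicator of $T$ gives
$$1-\mu(S)\ge\nu(T)^{1/q}\ge\nu(T)+\kappa.$$
The outer inequality also holds if $T=\emptyset$. Hence a sample from $\nu$ is related to an element of $S$ with probability at least $(1-\kappa)\mu(S)+\kappa$, and this bound is valid for $S=A$ too. Integrating over the level sets of $f\ge0$ shows that its expected maximum is at least $(1-\kappa)\|f\|_1+\kappa\|f\|_\infty\ge\|f\|_{1/(1-\kappa)}$, with norms taken in $\mu$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm3}}
Necessity is Theorem \ref{thm2} applied to $\varphi$ and $\varphi^{-1}$. Assume now that the equalities hold. Since $D$ vanishes only on the diagonal, $\varphi$ is injective, and our hypotheses are symmetric in $\varphi$ and $\varphi^{-1}$.

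We first construct an invertible randomized simulator. Start with the trivial scheme and apply Lemma \ref{lem-refine}, with $\K$ the whole family and $\eta\to0$, alternately to $\varphi$ and, exchanging inputs and outputs, to $\varphi^{-1}$. This is possible because after every stage the scheme is safe in both directions with some exponent greater than $1$. In the direction just used, that is part of Lemma \ref{lem-refine}. In the other direction, it follows from Lemma \ref{lem-concat} for the unmodified shapes and from Lemma \ref{lem-reverse} for the finitely many modified ones. The lower bound on the positive entries makes the constant $c$ uniform in $M$.

Given $X$, the bits and all input seeds, the forward stages almost surely determine each output letter and each output seed after finitely many steps. The argument in the proof of Theorem \ref{thm1} applies to any finite set of letters and seeds. It shows that, conditionally on the bits, the result is a stationary $\varphi(M)$-chain together with independent seeds of the prescribed laws. The backward stages likewise define a local map in the opposite direction. An input and its forward image are related on every interval of every stage, because the sets are nonempty and nested. The backward stages leave only one input related to this image. Thus the two maps are inverse to each other almost surely.

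To express this in terms of $U$, read each bit and seed from its uniform variable by partitioning $[0,1]$ into subintervals. The rescaled positions within these subintervals, together with the unused variables, form an iid uniform array independent of the bits and seeds. Pass the bits and this array unchanged to the output side, and recombine them with the output seeds into an array $U'$. We obtain a local map $F\colon(X,U)\mapsto(Y,U')$ that has a local inverse and carries $\PP_M$ to $\PP_{\varphi(M)}$ for every $M\in\M$.

It remains to remove the randomness. Start with blank partial codes and apply Lemma \ref{lem-derand}, with $\eta\to0$, alternately to the current map and to its inverse. Consistency is symmetric in the two sides, and composing with $\Psi$ preserves local invertibility. We obtain consistent triples $(F_r,\zeta_r,\zeta'_r)$. As in the proof of Theorem \ref{thm2}, the codes $\zeta_r$ and $\zeta'_r$ increase to deterministic simulators $\Phi$ of $\varphi$ and $\Phi'$ of $\varphi^{-1}$.

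Fix $s$ and let $Y^{(r)}$ be the trajectory produced by $F_r$. For $r\ge s$, (C1) gives $\zeta'_s(Y^{(r)})_0\in\{\blank,X_0\}$ almost surely. On the finite window of $\zeta'_s$, the trajectory $Y^{(r)}$ coincides with $\Phi(X)$ with probability tending to $1$. Therefore $\zeta'_s(\Phi(X))_0\in\{\blank,X_0\}$ almost surely. Letting $s\to\infty$ gives $\Phi'(\Phi(X))=X$. \qed

\begin{example}
Let $p,p'$ be non-uniform distributions on $[d]$ with positive entries. Consider the problem of testing a fair die against the loaded die $p$. It can be losslessly recoded into testing the fair die against $p'$ if and only if
$$\sum_ip(i)\ln p(i)=\sum_ip'(i)\ln p'(i)\qquad\text{and}\qquad\prod_ip(i)=\prod_ip'(i).$$
Indeed, these two numbers determine the entropy of the loaded die and its relative entropies to and from the fair one, and are determined by them.
\end{example}

\section{The cost of a simulation}\label{sec-cost}

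Given only $X_1,\ldots,X_n$, a simulator computes all but $o(n)$ of the letters $Y_1,\ldots,Y_n$ almost surely, by the ergodic theorem. The number of missing letters is governed by the tail of $W_0$. In the generality of Theorems \ref{thm1} and \ref{thm2} this tail cannot be light.

\begin{lemma}
For $d=2$, every simulator of the map in Example \ref{ex-sort} satisfies, under the fair coin,
$$\PP(W_0>w)\ge\frac1{8(2w+1)},\qquad\forall w\ge0.$$
In particular, $\E W_0=\infty$.
\end{lemma}

\begin{proof}
Put $m=2w+1$ and $t=1/(4m)$. Let $E$ be the event that $W_0>w$ or $Y_0=1$. It depends on $U$ and on $m$ input letters. Its probability is at least $1/2+t$ under each of the biases $1/2\pm t$, and at most $1/2+\PP(W_0>w)$ under the fair coin. On $m$ letters, the equal mixture of the two biased laws has $\chi^2$-divergence
$$\tfrac12\big((1+4t^2)^m+(1-4t^2)^m\big)-1\le\cosh(4mt^2)-1\le(4mt^2)^2$$
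from the fair law. Their total variation distance is thus at most $2mt^2$, and $\PP(W_0>w)\ge t-2mt^2=1/(8m)$.
\end{proof}

\begin{remark}
Transferring a finite-sample guarantee from $\varphi(M)$ to $M$ requires a quantitative bound on the window, and hence further assumptions on $\varphi$. We leave open which transformations admit windows with finite mean or exponential tails, and whether the lower bound on the positive entries can be removed from Theorem \ref{thm3}.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-unif}}

(a) Some state has $\pi_G$-probability at least $1/d$, and every state is reached from it along fewer than $d$ edges, each of weight at least $1/r$. This bounds $\pi_G$ and the positive entries of $Q_G$ from below, and likewise for $N$. Pinsker's inequality in each row, together with \eqref{DP}, gives the two quadratic bounds. If $|G-M|<1/r$, then $D\le-\ln(1-r|G-M|)$.

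(b) For $e$ in the support of $G$ we have $Q_G(e)\ln(1/M(e))\le D+h(G)\le D+\ln d$ and $\ln(G(e)/M(e))\ge-\ln r$. With (a), this gives the first bound. The second follows in the same way from \eqref{DP}. By Wielandt's bound on the exponent of a primitive matrix, any two states are joined by a path of exactly $d'^2$ edges in the support of $N$. After enlarging $C$, this proves the last bound for $m=d'^2$. The smallest entry of $N'^m$ is nondecreasing in $m$.

(c) All entries of $N^{d'^2}$ are at least $r^{-d'^2}$. By Doeblin's argument, $N^m(j,\cdot)\to\pi_N$ at a uniform geometric rate. If $G$ has period $p\le d$, the same applies to $G^p$ on each cyclic class. By (a), the convergence also holds in relative error.

(d) Reveal the sites from left to right and form the Doob martingale of the sum. Let $\Pi$ be the matrix whose rows equal $\pi_G$. The sums
$$\sum_{t=0}^{m-1}(G^t-\Pi)=(I-G^m)(I-G+\Pi)^{-1}$$
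are bounded uniformly in $m$ and in $G\in\K$, by compactness. They control the total contribution to an increment of the terms $f_t$ that lie entirely to the right of the current site. Terms entirely to its left contribute nothing, and only boundedly many terms remain. The increments are therefore uniformly bounded, and Azuma's inequality applies. For $N$ the corresponding series converges absolutely and uniformly, by (c), so the argument applies to any subset of an interval. \qed

\end{document}
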